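# Generic approximate convexity and Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Regular locally Lipschitz functions on Asplund spaces are known to be generically approximately convex. It is proved that this does not characterize Asplund spaces: the same conclusion holds on the James tree space. A characterization is obtained once subspaces are taken into account, since every non-Asplund space has a closed separable subspace carrying a Lipschitz, directionally approximately convex function which is approximately convex at no point. Finally, a regular Lipschitz function with no point of approximate convexity is constructed on every Banach space containing $\ell^1$. For Banach lattices, therefore, no passage to subspaces is needed.

## 1 Introduction

A real function $f$ on an open subset of a Banach space $X$ is called *regular* if it is locally Lipschitz and its one-sided directional derivatives $f'(x;v)$ exist and agree everywhere with the Clarke derivatives $f^o(x;v)$, see [1]. Following Ngai, Luc & Théra [10], $f$ is *approximately convex at* $x_0$ if to each $\varepsilon>0$ there corresponds $\delta>0$ with

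$$f(\lambda x+(1-\lambda)y)\le \lambda f(x)+(1-\lambda)f(y)+\varepsilon\lambda(1-\lambda)\|x-y\| \tag{1}$$

for $x,y\in B(x_0,\delta)$ and $\lambda\in(0,1)$. These points $x_0$ form a $G_\delta$ set. When this set is dense, $f$ is *generically approximately convex*. The function is *directionally approximately convex* [2] if for every $x_0$, every unit vector $e$ and every $\varepsilon>0$ there is $\delta>0$ such that (1) holds whenever, in addition, $(x-y)/\|x-y\|\in B(e,\delta)$.

Daniilidis & Georgiev [2] identified approximate convexity of a locally Lipschitz function with submonotonicity of its Clarke subdifferential. They also proved ([2, Proposition 5]) that Asplund spaces have the following property.

**Definition 1** *A Banach space $X$ has property (G) if every regular function $f:X\to\mathbb R$ is generically approximately convex.*

We ask whether (G) characterizes Asplund spaces. The usual witnesses for the failure of the Asplund property are of no use here. A rough norm is convex, so it satisfies (1), and its negative is regular only if the norm is Gâteaux differentiable.

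The closest earlier result is due to Deville, Godefroy, Hare & Zizler [3]. One says that $X^*$ has the *weak\* convex point of continuity property* (C\*PCP) if the identity map of each nonempty convex weak\* compact subset of $X^*$ is weak\*-to-norm continuous at some point. It is proved in [3] that, for separable $X$, this holds exactly when all continuous convex Gâteaux differentiable functions on $X$ are densely Fréchet differentiable. The standard non-Asplund example is the James tree space $JT$ of [7], see [3], [5]. Applied to concave functions, the theorem of [3] shows that for separable spaces

$$X \text{ is Asplund}\ \Longrightarrow\ X\text{ has (G)}\ \Longrightarrow\ X^*\text{ has C}^*\text{PCP}.$$

We shall see that neither implication can be reversed. In Section 2 we prove that $JT$ has (G) (Theorem 5). In particular, the differentiability theorem for smooth convex functions on $JT$ extends to all strictly Gâteaux differentiable functions (Corollary 6). In Section 3 we show that a Banach space is Asplund if, and only if, all of its closed subspaces have (G) (Theorem 9). Inside $JT$, the same construction gives a space which fails (G) although its dual has C\*PCP (Proposition 10).

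In Section 4 we prove that every space containing $\ell^1$ fails (G) (Theorem 12). This includes $\ell^\infty$, where no Gâteaux differentiable counterexample exists. We do not obtain a geometric description of (G) for a single arbitrary space.

## 2 Regular functions on the James tree space

All spaces are real, $B(x,\delta)$ is an open ball and $B_{X^*}$ is the closed dual unit ball. Recall from [1] that $f^o(x;\cdot)$ is continuous and sublinear, and that $f^o(\cdot\,;v)$ is upper semicontinuous.

Suppose that (1) holds on a ball containing $[z,z+\tau v]$, where $\tau>0$, and that $g(\lambda)=f(z+\lambda v)$ is differentiable. Comparing both end slopes with the slope of the chord gives

$$g'(0)-g'(\tau)\le 2\varepsilon\|v\|. \tag{2}$$

We call $f$ *strictly Gâteaux differentiable* if it is locally Lipschitz and has a norm-to-weak\* continuous Gâteaux derivative $\nabla f$. Then $(x,v)\mapsto\langle\nabla f(x),v\rangle$ is continuous. By the mean value theorem, $f$ and $-f$ are regular and directionally approximately convex.

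For such a function, *$\nabla f$ is norm continuous at $x_0$ if, and only if, both $f$ and $-f$ are approximately convex at $x_0$.* Indeed, norm continuity makes the Lipschitz constant of $f-\nabla f(x_0)$ arbitrarily small near $x_0$. Conversely, (1) for $\pm f$ gives $|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\varepsilon\|u\|$ for $x\in B(x_0,\delta/2)$ and $\|u\|=\delta/2$. Taking $\delta$ so small that $f$ is Lipschitz on $B(x_0,\delta)$, we get $\limsup_{x\to x_0}\|\nabla f(x)-\nabla f(x_0)\|\le2\varepsilon$.

The first lemma says that the slope of a regular function cannot descend through a gap in the set of its generic slopes.

**Lemma 2** *Let $f$ be regular on an open subset $U$ of a separable Banach space. Let $G$ be the set of points $x$ at which $f^o(x;\cdot)$ is a linear functional, denoted by $\nabla f(x)$. Then $G$ is a dense $G_\delta$ subset of $U$ on which $\nabla f$ is weak\* continuous. Moreover, let $[x,x+\tau v]\subset U$ with $\tau>0$, and put $R=\{\langle\nabla f(z),v\rangle:z\in G\}$.*

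*(i) If $x\in G$, $c<\langle\nabla f(x),v\rangle$ and $c\notin\overline R$, then $f(x+\tau v)-f(x)\ge c\tau$.*

*(ii) One has $f(x+\tau v)-f(x)\le\tau\sup R$.*

**Proof.** The set $G$ is the common zero set of the nonnegative upper semicontinuous functions $f^o(\cdot\,;u)+f^o(\cdot\,;-u)$, where $u$ runs through a countable dense set. So $G$ is a $G_\delta$ set. If $f'(\cdot\,;u)$ is continuous at $z$, integration along $[z-\lambda u,z]$ gives $f'(z;-u)=-f'(z;u)$. Semicontinuous functions are generically continuous, so $G$ is dense. On $G$, the function $\langle\nabla f(\cdot),u\rangle=f^o(\cdot\,;u)=-f^o(\cdot\,;-u)$ is continuous for every $u$.

(i) If the inequality fails, then $\lambda\mapsto f(x+\lambda v)-c\lambda$ attains its maximum over $[0,\tau]$ at an interior point. At the corresponding point $z$, regularity gives $f^o(z;v)\le c$ and $f^o(z;-v)\le-c$. By upper semicontinuity, $\langle\nabla f(z'),v\rangle\to c$ as $z'\to z$ in $G$. This contradicts $c\notin\overline R$.

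(ii) By upper semicontinuity, $f'(z;-v)\ge-\sup R$ for all $z\in U$. Integrate from $x+\tau v$ to $x$. $\square$

Let $D$ be the tree of finite sequences of zeros and ones. We write $|t|$ for the length of $t$, write $s\succeq t$ if $s$ extends $t$, and put $D_t=\{s:s\succeq t\}$. A *segment* is a set $[t,s]=\{d:t\preceq d\preceq s\}$. The node of length $n$ of an infinite branch $\gamma$ is denoted by $\gamma|n$. The space $JT$ is the completion of the finitely supported functions on $D$ under the norm

$$\|x\|^2=\sup\sum_j\Big(\sum_{t\in S_j}x(t)\Big)^2,$$

where the supremum is over finite families of pairwise disjoint segments. Summation over a segment or branch $S$ is a functional $1_S$ of norm one.

Let $e_t$ be the unit vectors and let $R_t$ be the operator of restriction to $D_t$. For $\nu\in JT^*$ put $\nu(t)=\langle\nu,e_t\rangle$ and $\nu_t=\nu\circ R_t$. A segment meets at most one of the sets $D_t$ with $|t|=n$, so the ranges of the corresponding $R_t$ form an $\ell^2$-sum, and

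$$\sum_{|t|=n}\|R_tx\|^2\le\|x\|^2,\qquad \sum_{|t|=n}\|\nu_t\|^2\le\|\nu\|^2. \tag{3}$$

We shall use the theorem of Lindenstrauss & Stegall [8] that *the coordinate functionals and the branch functionals $1_\gamma$ span a norm dense subspace of $JT^*$.*

**Lemma 3** *Let $0<\kappa\le1/16$ and $s\in D_t\setminus\{t\}$. Suppose that $\nu\in B_{JT^*}$ satisfies $\nu(t)\ge1-\kappa$ and $|\nu(s)|\ge1-\kappa$. Then*

$$|\langle\nu-1_{[t,s]},y\rangle|\le3\sqrt\kappa\,\|y\|$$

*for every $y$ supported on nodes of $D_t$ of length at most $|s|$.*

**Proof.** Since $\|e_t-e_s\|=\sqrt2<2(1-\kappa)$, we have $\nu(s)\ge1-\kappa$. Let $\|y\|\le1$, $q=\langle1_{[t,s]},y\rangle$ and $|\lambda|\le1/4$. We estimate the norm of $e_t+e_s+\lambda y$.

A family of disjoint segments in which no member contains both $t$ and $s$ contributes at most $\sqrt2+|\lambda|\le2-|\lambda|$. Any other family contributes at most $((2+\lambda q)^2+\lambda^2)^{1/2}$. Hence

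$$2-2\kappa+\lambda\langle\nu,y\rangle\le\|e_t+e_s+\lambda y\|\le2+\lambda q+\lambda^2.$$

Now take $\lambda=\pm\sqrt\kappa$. $\square$

Near a generic point, a weak\* continuous map into $B_{JT^*}$ is approximately described by finitely many moving branches with fixed weights. In the next statement it is essential that $\eta$ may be chosen after the weights.

**Proposition 4** *Let $G$ be a Baire space and let $\Psi:G\to B_{JT^*}$ be weak\* continuous. Every $x_0$ in a dense $G_\delta$ subset of $G$ has the following property.*

*For each $\varepsilon>0$ there are $m\ge0$ and numbers $a_1,\dots,a_m$ with $0<|a_i|\le1$ such that, for each $\eta>0$, there are an integer $n$, distinct nodes $t_1,\dots,t_m$ of length $n$ and a neighborhood $W$ of $x_0$ for which every $\nu\in\Psi(W)$ satisfies:*

*(a) $\sum_{|t|<n}|\nu(t)-\Psi(x_0)(t)|\le\varepsilon$;*

*(b) $\sum\{\|\nu_t\|^2:|t|=n,\ t\notin\{t_1,\dots,t_m\}\}\le\varepsilon^2$;*

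*(c) for each $i$ there is a branch $\gamma_i(\nu)$ through $t_i$ with $\|\nu_{t_i}-a_i(1_{\gamma_i(\nu)})_{t_i}\|\le\eta$.*

**Proof.** For each $t$, the function $\nu\mapsto\|\nu_t\|$ is weak\* lower semicontinuous, and

$$H_t(\nu)=\inf_{k>|t|}\ \max\{|\nu(s)|:s\in D_t,\ |s|=k\}$$

is weak\* upper semicontinuous. The compositions of these countably many functions with $\Psi$ have a dense $G_\delta$ set of common continuity points. Let $x_0$ be one of them and put $\mu=\Psi(x_0)$.

If $\zeta$ is a finite combination of coordinate and branch functionals and $\gamma$ is a branch, then $\zeta_{\gamma|n}$ is a fixed multiple of $(1_\gamma)_{\gamma|n}$ for all large $n$. By density, the limit $a_\gamma=\lim_n\mu(\gamma|n)$ exists and $\|\mu_{\gamma|n}\|\to|a_\gamma|$.

Choose such a $\zeta$ with $\|\mu-\zeta\|<\varepsilon$. Let $\gamma_1,\dots,\gamma_m$ be those branches occurring in $\zeta$ for which $a_\gamma\ne0$, and put $a_i=a_{\gamma_i}$ and $t_i=\gamma_i|n$. For large $n$, we have $\zeta_t=0$ at every node of length $n$ lying on none of the branches of $\zeta$. The branches of $\zeta$ with $a_\gamma=0$ make a contribution to (b) that tends to zero. By (3), therefore, $\mu$ satisfies (b) strictly for all large $n$.

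Choose $\kappa\in(0,1/16]$ with $\kappa+3\sqrt\kappa\le\eta$. For large $n$, the inequalities

$$\big|\|\nu_{t_i}\|-|a_i|\big|<\kappa,\qquad \operatorname{sign}(a_i)\,\nu(t_i)>(1-\kappa)\|\nu_{t_i}\|,\qquad H_{t_i}(\nu)>(1-\kappa)\|\nu_{t_i}\|$$

hold for $\nu=\mu$ and all $i$. Fix such an $n$. By the choice of $x_0$, these inequalities, (a) and (b) hold on $\Psi(W)$ for some neighborhood $W$ of $x_0$.

Let $\nu\in\Psi(W)$ and apply Lemma 3 to $\operatorname{sign}(a_i)\nu_{t_i}/\|\nu_{t_i}\|$. For each $k>n$ we obtain a node $s_k\in D_{t_i}$ of length $k$ such that

$$|\langle\nu_{t_i}-a_i1_{[t_i,s_k]},y\rangle|\le\eta\|y\|$$

for all $y$ supported on nodes of length at most $k$. A subsequence of the segments $[t_i,s_k]$ converges pointwise to the part of a branch lying in $D_{t_i}$. This gives (c). $\square$

**Theorem 5** *Every regular function on an open subset of $JT$ is generically approximately convex. Thus $JT$ has (G), although it is not an Asplund space.*

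**Proof.** The space $JT$ is not Asplund, being separable with nonseparable dual [7]. The first assertion is local, so we may assume that $f$ is $1$-Lipschitz. Let $G$ be as in Lemma 2, and let $x_0\in G$ be a point given by Proposition 4 for $\Psi=\nabla f$. We show that $f$ is approximately convex at $x_0$.

Fix $0<\varepsilon<1/4$, take the corresponding $a_1,\dots,a_m$, and put

$$\alpha=\min\{1,|a_1|,\dots,|a_m|\},\qquad \eta=\frac{\varepsilon\alpha}{4(m+1)},\qquad A=\frac4\alpha\sum_i|a_i|.$$

Take $n$, $t_i$ and $W$ for this $\eta$. We may suppose that $W=G\cap B(x_0,\delta)$, with the ball contained in the domain of $f$. Put $\rho=\delta/(2+8m/\alpha)$.

Let $x\in G\cap B(x_0,\delta/2)$ and $\xi=\nabla f(x)$. Let $v$ be a finitely supported unit vector, and choose $k>n$ so that $v$ is supported on nodes of length at most $k$. For $\nu\in\nabla f(W)$ write $s_i(\nu)=\gamma_i(\nu)|k$. Define

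$$b=\frac4\alpha\sum_i\operatorname{sign}(a_i)\,e_{s_i(\xi)}.$$

Then $\|b\|\le4m/\alpha$, and by (c),

$$\Big|\langle\nu,b\rangle-\frac4\alpha\sum\{|a_i|:s_i(\nu)=s_i(\xi)\}\Big|\le\varepsilon\qquad(\nu\in\nabla f(W)). \tag{4}$$

If $s_i(\nu)=s_i(\xi)$ for all $i$, then (a), (b), (c) and (3) give $|\langle\nu-\xi,v\rangle|\le2\varepsilon+2\varepsilon+2m\eta\le5\varepsilon$. In this case

$$\langle\nu,v+b\rangle\ge\langle\xi,v\rangle+A-6\varepsilon.$$

Otherwise (4) gives $\langle\nu,b\rangle\le A-4+\varepsilon$. Since $\|\nu-\xi\|\le2$, we then have

$$\langle\nu,v+b\rangle\le\langle\xi,v\rangle+A-2+\varepsilon.$$

The number $c=\langle\xi,v\rangle+A-7\varepsilon$ lies strictly between these two bounds, and $\xi$ belongs to the first case.

We now compare the direction $v+b$ with the direction $b$, along which the slope at $x$ is nearly maximal. This device is familiar from differentiability theory, see [4] for example. For $0<\tau<\rho$, Lemma 2 on $B(x_0,\delta)$ and (4) give

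$$f(x+\tau v+\tau b)-f(x)\ge c\tau,\qquad f(x+\tau v+\tau b)-f(x+\tau v)\le(A+\varepsilon)\tau.$$

Subtract these inequalities. Since $\rho$ does not depend on $x$ or $v$, and finitely supported vectors are dense,

$$f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle-8\varepsilon\|u\|\qquad(x\in G\cap B(x_0,\delta/2),\ \|u\|<\rho).$$

Taking $u=(1-\lambda)w$ and $u=-\lambda w$, where $\|w\|<\rho$ and $\lambda\in(0,1)$, we get

$$f(x)\le\lambda f(x+(1-\lambda)w)+(1-\lambda)f(x-\lambda w)+16\varepsilon\lambda(1-\lambda)\|w\|.$$

By continuity this holds for all $x\in B(x_0,\delta/2)$. Hence (1) holds on $B(x_0,\rho/2)$ with $16\varepsilon$ in place of $\varepsilon$. $\square$

Applying the theorem to $f$ and $-f$, we obtain the following.

**Corollary 6** *If $f$ is strictly Gâteaux differentiable on an open subset of $JT$, then $\nabla f$ is norm continuous, and $f$ is Fréchet differentiable, at each point of a dense $G_\delta$ subset.*

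## 3 Characterization of Asplund spaces

Recall that $X$ is Asplund exactly when all of its separable subspaces have separable duals [11]. We shall need the following form of a theorem of Stegall ([12, Theorem 1]).

**Theorem 7** *Let $Z$ be a separable Banach space with nonseparable dual. There exist a weak\* compact set $\Delta\subset B_{Z^*}$, nonempty relatively clopen sets $\Delta_d\subset\Delta$ and vectors $z_d\in Z$ with $\|z_d\|\le2$ $(d\in D)$ such that $\Delta_\emptyset=\Delta$, each $\Delta_d$ is the disjoint union of $\Delta_{d0}$ and $\Delta_{d1}$, and*

$$\sum_{d\in D}\ \sup_{\omega\in\Delta}|\langle\omega,z_d\rangle-\chi_{\Delta_d}(\omega)|\le\frac14,$$

*where $\chi$ denotes the characteristic function.*

The proof of Theorem 5 relied on the gap between the values $0$ and $1$ taken by branch functionals on unit vectors. We remove such gaps by passing to a subspace spanned by long averages.

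For $k\ge0$, let $\mathcal I_k$ be the family of connected components of

$$(-1,1)\setminus\big(2^{-k}\mathbb Z\cup\{\pm2^{-j}:j\ge1\}\big).$$

These open intervals omit $0$, they cover $[-1,1]$ up to a countable set, and every interval $(0,a)$ contains one of them. For $I\in\mathcal I_k$, choose $r_k(I)\in2^{-k}\mathbb Z\cap[-1,1]$ within $2^{-k}$ of every point of $I$.

Let $\Sigma$ be the countable tree of finite sequences $\sigma=(I_0,\dots,I_{k-1})$ with $I_j\in\mathcal I_j$. We write $|\sigma|=k$, denote by $\sigma|j$ the initial part of length $j$, and denote by $\sigma I$ the extension of $\sigma$ by $I\in\mathcal I_k$.

**Lemma 8** *Let $Z$ be as in Theorem 7. There are vectors $y_\sigma\in Z$ $(\sigma\in\Sigma)$, with closed linear span $Y$ and biorthogonal functionals $y_\sigma^*\in Y^*$, such that $\|y_\sigma\|\le4$, $\|y_\sigma^*\|\le4$ and*

$$\Big\|\sum_{j<k}r_j(I_j)\,y^*_{\sigma|j}\Big\|\le2\qquad\text{for all }\sigma=(I_0,\dots,I_{k-1}). \tag{5}$$

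**Proof.** We assign a node $d(\sigma)\in D$ to each $\sigma$ recursively, starting with $d(\emptyset)=\emptyset$. Suppose that $|\sigma|=k$ and that $d=d(\sigma)$ is defined. With $N=2^k$, and with exponents denoting repetition of a digit, put

$$y_\sigma=\frac1N\sum_{i=1}^N\big(z_{d0^{i+1}}-z_{d1^{i+1}}\big).$$

Let $\varphi_\sigma$ be the corresponding combination of characteristic functions. It vanishes off $\Delta_d$. For each $r\in2^{-k}\mathbb Z\cap[-1,1]$ it equals $r$ on $\Delta_{d_r}$, where $d_r=d0^{i+1}1$ if $r=i/N\ge0$, and $d_r=d1^{i+1}0$ if $r=-i/N<0$.

Enumerate $\mathcal I_k$. If $I$ is its $l$-th member, set $d(\sigma I)=d_r0^l1$, where $r=r_k(I)$. The sets $\Delta_{d(\sigma I)}$ are pairwise disjoint. For each $r$, compactness provides a point $\omega_{\sigma,r}\in\bigcap_l\Delta_{d_r0^l}$, which belongs to none of them. At this point we have

$$\varphi_{\sigma|j}=r_j(I_j)\ \ (j<k),\qquad \varphi_\sigma=r,\qquad\varphi_{\sigma'}=0\ \text{ for all other }\sigma'.$$

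Let $y=\sum\lambda_\sigma y_\sigma$ be a finite sum and put $L=\max|\lambda_\sigma|$. Each $z_d$ occurs in at most one $y_\sigma$, so Theorem 7 gives

$$\Big|\langle\omega,y\rangle-\sum\lambda_\sigma\varphi_\sigma(\omega)\Big|\le L/4\qquad(\omega\in\Delta).$$

Comparing $\omega_{\sigma,1}$ with $\omega_{\sigma,0}$, we get $|\lambda_\sigma|\le2\|y\|+L/2$ for all $\sigma$. Hence $L\le4\|y\|$, so the biorthogonal functionals exist and have norm at most $4$. Evaluation at $\omega_{\sigma,0}$ gives $|\sum_{j<k}r_j(I_j)\lambda_{\sigma|j}|\le\|y\|+L/4\le2\|y\|$, which is (5). $\square$

**Theorem 9** *For a Banach space $X$ the following assertions are equivalent:*

*(i) $X$ is Asplund.*

*(ii) Every closed subspace of $X$ has (G).*

*(iii) Every Lipschitz directionally approximately convex function on a closed separable subspace of $X$ is approximately convex at some point.*

*(iv) The derivative of every Lipschitz strictly Gâteaux differentiable function on a closed separable subspace of $X$ is norm continuous at some point.*

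**Proof.** The implication (i)$\Longrightarrow$(ii) follows from [2, Proposition 5], since closed subspaces of Asplund spaces are Asplund. The functions in (iii) are regular ([2, Remark 6]), so (ii)$\Longrightarrow$(iii). Applying (ii) to $f$ and $-f$ gives (ii)$\Longrightarrow$(iv).

Suppose now that $X$ is not Asplund, and let $Y\subset X$ be given by Lemma 8. We contradict both (iii) and (iv) by constructing a Lipschitz strictly Gâteaux differentiable function on $Y$ which is nowhere approximately convex.

*Step 1: construction.* For each interval $I$, fix $\psi_I\in C^\infty(\mathbb R)$ which is positive on $I$, vanishes elsewhere and has maximum $1$. Fix numbers $\kappa_\sigma>0$ with $\sum\kappa_\sigma\le1/16$. Put $a_\emptyset=1$.

Suppose that $a_\sigma:Y\to[0,1]$ is a $C^1$ function with bounded derivative which depends only on the coordinates $y^*_{\sigma|j}$, $j<|\sigma|$. Choose $0<\varepsilon_\sigma\le2^{-|\sigma|}$ with $\varepsilon_\sigma(1+\sup\|\nabla a_\sigma\|)\le\kappa_\sigma$, and set

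$$c_\sigma=a_\sigma\cos(y_\sigma^*/\varepsilon_\sigma),\qquad a_{\sigma I}=\psi_I\circ c_\sigma\quad(I\in\mathcal I_{|\sigma|}).$$

This defines all the $a_\sigma$ recursively, and the series

$$f=\sum_{\sigma\in\Sigma}\varepsilon_\sigma a_\sigma\sin(y_\sigma^*/\varepsilon_\sigma)$$

converges uniformly on $Y$.

*Step 2: differentiability.* Let $F\subset\Sigma$ be a nonempty finite set containing the initial parts of its elements, and let $f_F$ be the corresponding partial sum. Then

$$\nabla f_F(y)=\sum_{\sigma\in F}c_\sigma(y)y_\sigma^*+\sum_{\sigma\in F}\varepsilon_\sigma\sin(y_\sigma^*(y)/\varepsilon_\sigma)\nabla a_\sigma(y). \tag{6}$$

The second sum has norm at most $1/16$.

If $a_{\sigma I}(y)>0$, then $c_\sigma(y)\in I$. This determines $I$ and forces $a_\sigma(y)>0$. The nodes of $F$ with $a_\sigma(y)>0$ are therefore the initial parts of a single node $\sigma=(I_0,\dots,I_{k-1})$, and $|c_{\sigma|j}(y)-r_j(I_j)|\le2^{-j}$ for $j<k$. By (5), the first sum in (6) has norm at most $2+4\sum_{j\ge0}2^{-j}+4=14$. Thus all the $f_F$, and also $f$, are $15$-Lipschitz.

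As $F$ increases to $\Sigma$, formula (6) shows that $\langle\nabla f_F(\cdot),v\rangle$ converges uniformly on $Y$ whenever $v=y_\sigma$. By linearity, density and the uniform Lipschitz bound, the same is true for every $v\in Y$. Hence $f$ is strictly Gâteaux differentiable, and

$$|\langle\nabla f(y),y_\sigma\rangle-c_\sigma(y)|\le1/4. \tag{7}$$

*Step 3: failure of approximate convexity.* The open sets

$$O_k=\{y\in Y:a_\sigma(y)>0\text{ for some }\sigma\text{ with }|\sigma|=k\}$$

are dense. Indeed, $O_0=Y$. If $a_\sigma(y)>0$ and $|\sigma|=k$, then $a_\sigma$ is constant on the line $y+\mathbb Ry_\sigma$, and $c_\sigma$ takes each value at most countably often there. All but countably many points of this line therefore belong to $O_{k+1}$.

For such $y$ and $\sigma$, choose $I\in\mathcal I_k$ contained in $(0,a_\sigma(y))$ and put $\sigma'=\sigma I$. Adding to $y$ a vector $\lambda y_\sigma$ with $|\lambda|\le2\pi\varepsilon_\sigma$, we reach a point where $a_{\sigma'}=1$. Adding next a vector $\lambda'y_{\sigma'}$ with $|\lambda'|\le2\pi\varepsilon_{\sigma'}$, we reach a point $z$ with

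$$c_{\sigma'}(z)=1,\qquad c_{\sigma'}(z+\pi\varepsilon_{\sigma'}y_{\sigma'})=-1.$$

By (7), the derivative of $f$ in the direction $y_{\sigma'}$ drops by at least $3/2$ between these two points. Both lie within $20\pi2^{-k}$ of $y$. Such a drop thus occurs in every ball. Since $\|y_{\sigma'}\|\le4$, inequality (2) shows that $f$ is nowhere approximately convex. $\square$

By Theorems 5 and 9, property (G) does not pass to closed subspaces. The next result shows that the function just constructed cannot in general be replaced by a concave function on the same space.

**Proposition 10** *There is a closed subspace $Y$ of $JT$ which fails (G) and whose dual has C\*PCP.*

**Proof.** In $JT$, the conclusion of Theorem 7 holds with $z_d=e_d$ and $\Delta_d=\{1_\gamma:d\in\gamma\}$. Let $Y$ be the resulting space of Lemma 8. It fails (G) by the preceding proof.

For $t\in D$, let $Y_t$ be the closed span of $\{y_\sigma:d(\sigma)\succeq t\}$. Its elements are supported in $D_t$. The map $\sigma\mapsto d(\sigma)$ is injective. Hence, for $n\ge|t|$, the $\ell^2$-sum of the spaces $Y_s$ with $s\in D_t$ and $|s|=n$ has finite codimension in $Y_t$.

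We shall use the following fact. If $(u_j)$ is a weak\* null sequence of functionals on a Banach space and $E$ is a closed subspace of finite codimension, then

$$\limsup\|u_j\|\le2\limsup\|u_j|_E\|. \tag{8}$$

To see this, write $u_j=v_j+w_j$ with $\|v_j\|=\|u_j|_E\|$ and $w_j\in E^\perp$. Every subsequence has a further subsequence along which $w_j$ converges in norm to some $w$. There $v_j\to-w$ weak\*, so $\|w\|\le\limsup\|v_j\|$.

*Claim. Let $\eta>0$ and let $V\subset Y_t^*$ be a convex set, each of whose elements is within $\eta$ of $1_\gamma|_{Y_t}$ for some branch $\gamma$ through $t$. If $\nu_j\to\nu$ weak\* in $V$, then $\limsup\|\nu_j-\nu\|\le26\eta$.*

Suppose not. Passing to a subsequence, assume that $\|\nu_j-\nu\|>26\eta$ for all $j$, and that the branches $\gamma_j$ associated with $\nu_j$ converge to a branch $\gamma$. Let $\zeta_j$ and $\zeta$ be the restrictions of $1_{\gamma_j}$ and $1_\gamma$ to $Y_t$. Then $\|\nu-\zeta\|\le\eta$, so $\|\zeta_j-\zeta\|>24\eta$.

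Take a finitely supported unit vector $y\in Y_t$ with $|\langle\zeta_1-\zeta,y\rangle|>24\eta$. Let $n$ exceed the lengths of all nodes in its support, and put $s=\gamma|n$. Note that $s\notin\gamma_1$. For large $j$ we have $s\in\gamma_j$, and then $\zeta_j-\zeta$ vanishes on $Y_{s'}$ for all other $s'\in D_t$ of length $n$. By (8), there are such a $j$ and a unit vector $y'\in Y_s$ with $|\langle\zeta_j-\zeta,y'\rangle|>8\eta$. One of $\zeta_j$ and $\zeta$, say $\zeta'$, satisfies $|\langle\zeta',y'\rangle|>4\eta$.

Since $V$ is convex, $(\zeta_1+\zeta')/2$ is within $2\eta$ of $1_\beta|_{Y_t}$ for some branch $\beta$. Evaluating at $y'$, where $\zeta_1$ vanishes, we see that $s\in\beta$. Thus $1_\beta$, $\zeta'$ and $\zeta$ agree at $y$. Evaluating at $y$ now gives $|\langle\zeta_1-\zeta,y\rangle|\le4\eta$. This contradiction proves the claim.

Let $C\subset B_{Y^*}$ be nonempty, convex and weak\* compact. Let $O\subset C$ be nonempty and relatively weak\* open, and let $\varepsilon>0$. By Zorn's lemma there is a minimal weak\* compact set $K\subset B_{JT^*}$ which restriction to $Y$ maps onto $C$. By minimality, each nonempty relatively open subset of $K$ contains the preimage of a nonempty relatively open subset of $C$.

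Apply Proposition 4 to the identity map of $K$, at a point of the preimage of $O$ and with $\eta=\varepsilon/(26(m+1))$. We obtain a nonempty, convex, relatively open set $V\subset O$ whose elements all have extensions satisfying (b) and (c). Let $\nu_j\to\nu$ weak\* in $V$. The claim, applied to $a_i^{-1}V|_{Y_{t_i}}$, gives $\limsup\|(\nu_j-\nu)|_{Y_{t_i}}\|\le26\eta$. By (b) and (8), with $E=\sum_{|t|=n}Y_t$,

$$\limsup\|\nu_j-\nu\|\le2(2\varepsilon+26m\eta)\le6\varepsilon.$$

As $C$ is weak\* metrizable, $O$ contains a nonempty relatively weak\* open set of diameter at most $14\varepsilon$. Baire's theorem now yields a point of weak\*-to-norm continuity in $C$. $\square$

## 4 Spaces containing $\ell^1$

We shall write a convex function as an iterated maximum along the tree $D$, and replace each maximum by a nonconvex smoothing.

Let $\theta$ be the $C^1$ function on $\mathbb R$ which vanishes on $(-\infty,-1]$ and satisfies

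$$\theta'(z)=\begin{cases}z+1,&-1\le z\le-1/3,\\ (1-z)/2,&-1/3\le z\le1/3,\\ \min\{z,1\},&z\ge1/3.\end{cases}$$

Then $\theta'$ is $1$-Lipschitz, $0\le\theta'\le1$ and $z^+\le\theta(z)\le z^++1$, with $\theta(z)=z^+$ for $|z|\ge1$. Writing $w=\theta'(z)$, we have

$$\theta(z+h)\ge\theta(z)+wh-\min\{2,\ h^2/2,\ 3w(1-w)|h|\}. \tag{9}$$

The first bound follows from $\theta(z+h)\ge w(z+h)$ and $\theta(z)-wz\le2$. The second follows from the Lipschitz property of $\theta'$. For the third, let $h>0$. If $w\le2/3$, it holds because $\theta$ is nondecreasing. If $w>2/3$, it holds because $\theta'\ge w$ on $[z,\infty)$. The case $h<0$ is symmetric, since $\theta'(-z)=1-\theta'(z)$.

Put $\varepsilon_k=2^{-k^2}$ and

$$\Phi_k(a,b)=b+\varepsilon_k\,\theta\big((a-b)/\varepsilon_k\big).$$

This function is nondecreasing in each variable and satisfies $\Phi_k(a+c,b+c)=\Phi_k(a,b)+c$. It is therefore $1$-Lipschitz for the maximum norm. Also $0\le\Phi_k(a,b)-\max\{a,b\}\le\varepsilon_k$, and $\Phi_k(a,b)=\max\{a,b\}$ when $|a-b|\ge\varepsilon_k$.

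Let $(p_s)_{s\in D}$ be convex $1$-Lipschitz functions on a Banach space $X$ such that $p_s=\max\{p_{s0},p_{s1}\}$. Define

$$f_s^n=p_s\quad(|s|=n),\qquad f_s^n=\Phi_{|s|}(f^n_{s0},f^n_{s1})\quad(|s|<n).$$

Then $0\le f_s^{n+1}-f_s^n\le\varepsilon_n$. So $f_s^n$ converges uniformly to a $1$-Lipschitz function $f_s$, and

$$f_s=\Phi_{|s|}(f_{s0},f_{s1}),\qquad p_s\le f_s\le p_s+2\varepsilon_{|s|}. \tag{10}$$

**Lemma 11** *The function $f=f_\emptyset$ is regular.*

**Proof.** *Step 1.* We first show that for all $x,v\in X$ and $\tau>0$,

$$f_s(x+\tau v)-f_s(x)\ge\tau f_s^o(x;v)-4\varepsilon_{|s|}. \tag{11}$$

The functions $f_s^n$ have one-sided directional derivatives. We use convexity at level $n$ and then argue by backward induction, with the chain rule and the first bound in (9). This gives, for every $z$,

$$f_s^n(z+\tau v)-f_s^n(z)\ge\tau(f_s^n)'(z;v)-2\sum_{j=|s|}^{n-1}\varepsilon_j.$$

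Integrate over $z\in[x',x'+\lambda v]$, where $\lambda>0$, and let $n\to\infty$:

$$\tau\,\frac{f_s(x'+\lambda v)-f_s(x')}{\lambda}\le4\varepsilon_{|s|}+\frac1\lambda\int_0^\lambda\big[f_s(x'+rv+\tau v)-f_s(x'+rv)\big]\,dr.$$

Letting $x'\to x$ and $\lambda\searrow0$ gives (11).

*Step 2.* Fix $x$ and $v$ with $\|v\|\le1$. Put

$$L_s=f_s^o(x;v)\in[-1,1],\qquad w_s=\theta'\big((f_{s0}(x)-f_{s1}(x))/\varepsilon_{|s|}\big).$$

Define weights by $\pi_\emptyset=1$, $\pi_{s0}=w_s\pi_s$ and $\pi_{s1}=(1-w_s)\pi_s$. They sum to one on each level. By (10) and the mean value theorem,

$$L_s\le w_sL_{s0}+(1-w_s)L_{s1}. \tag{12}$$

Thus $(L_s)$ is a bounded submartingale, and the usual variance estimate applies. Namely, (12) gives

$$w_s(1+L_{s0})^2+(1-w_s)(1+L_{s1})^2\ge(1+L_s)^2+w_s(1-w_s)(L_{s0}-L_{s1})^2.$$

Set

$$T_k=\sum_{|s|=k}\pi_s(1+L_s)^2,\qquad V_k=\sum_{|s|=k}\pi_sw_s(1-w_s)|L_{s0}-L_{s1}|.$$

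By the Cauchy–Schwarz inequality, $V_k^2\le T_{k+1}-T_k$. Since $0\le T_k\le4$, it follows that $V_k\to0$.

*Step 3.* For small $\tau>0$, let $k\ge1$ be determined by

$$\sqrt{\varepsilon_k\varepsilon_{k+1}}\le\tau<\sqrt{\varepsilon_{k-1}\varepsilon_k},$$

and put $q_s=(f_s(x+\tau v)-f_s(x))/\tau\in[-1,1]$. For $|s|<k$, the second bound in (9) gives

$$q_s\ge w_sq_{s0}+(1-w_s)q_{s1}-2\tau/\varepsilon_{|s|}.$$

For $|s|=k$, we use (11) at $s0$ and $s1$, the monotonicity of $\Phi_k$ and the third bound in (9):

$$q_s\ge w_sL_{s0}+(1-w_s)L_{s1}-4\varepsilon_{k+1}/\tau-3w_s(1-w_s)|L_{s0}-L_{s1}|.$$

Summing these inequalities with the weights $\pi_s$ and using (12), we obtain

$$q_\emptyset\ge L_\emptyset-\frac{4\tau}{\varepsilon_{k-1}}-\frac{4\varepsilon_{k+1}}{\tau}-3V_k.$$

As $\tau\searrow0$ we have $k\to\infty$, and all three error terms tend to zero. Since $\limsup_{\tau\searrow0}q_\emptyset\le L_\emptyset$ by the definition of the Clarke derivative, $f'(x;v)=f^o(x;v)$. $\square$

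**Theorem 12** *Every Banach space containing an isomorphic copy of $\ell^1$ carries a regular Lipschitz function which is approximately convex at no point.*

**Proof.** Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\Omega_s$ be the set of sequences extending $s\in D$. Let $E\subset X$ be isomorphic to $\ell^1$. As $C(\Omega)$ is separable, there is a linear surjection $Q:E\to C(\Omega)$ with $\|Q\|\le1$. For some $M$, every $\varphi\in C(\Omega)$ has a preimage of norm at most $M\|\varphi\|_\infty$.

Give $B_{X^*}$ the weak\* topology. By the Hahn–Banach theorem, the compact set

$$\{(\mu,\omega)\in B_{X^*}\times\Omega:\langle\mu,y\rangle=(Qy)(\omega)\text{ for all }y\in E\}$$

projects onto $\Omega$. Let $K$ be a minimal compact subset which still does so, and put $K_s=\{(\mu,\omega)\in K:\omega\in\Omega_s\}$. By minimality, every nonempty relatively open subset of $K$ contains some $K_t$.

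Apply the preceding construction to

$$p_s(x)=\max\{\langle\mu,x\rangle:(\mu,\omega)\in K_s\}.$$

The function $f=f_\emptyset$ is regular by Lemma 11. Since each $\Phi_k$ commutes with the addition of constants,

$$f_s(x+y)=f_s(x)+c\qquad\text{whenever }y\in E\text{ and }Qy=c\text{ on }\Omega_s. \tag{13}$$

Fix $x\in X$ and $\rho>0$, and choose $m$ with $2\varepsilon_m\le\rho$. For each $s$ of length $m$, the set $\{(\mu,\omega)\in K_s:\langle\mu,x\rangle>p_s(x)-\rho\}$ is nonempty and open in $K$. It therefore contains $K_{t(s)}$ for some $t(s)\succeq s$. We may take all the $t(s)$ of the same length $k>m$. By (10),

$$|f_{t(s)i}(x)-p_s(x)|\le\rho\qquad(i=0,1).$$

Choose $y\in E$ with $\|y\|\le4M\rho$ such that $Qy$ equals $p_s(x)+3\rho-f_{t(s)i}(x)$ on each $\Omega_{t(s)i}$ and vanishes elsewhere. Choose $v\in E$ with $\|v\|\le M$ such that $Qv$ is the characteristic function of $\bigcup_s\Omega_{t(s)0}$. Put $x_\lambda=x+y+\lambda v$. By (13) and (10),

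$$f_{t(s)}(x_\lambda)=p_s(x)+3\rho+\varepsilon_k\theta(\lambda/\varepsilon_k)\ge p_s(x)+3\rho.$$

If $d\succeq s$ is incomparable with $t(s)$, then $Qy$ and $Qv$ vanish on $\Omega_d$, so $f_d(x_\lambda)=f_d(x)\le p_s(x)+\rho$. Going back from $t(s)$ to $s$, each $\Phi_j$ therefore acts as a maximum, and $f_s(x_\lambda)=f_{t(s)}(x_\lambda)$.

Thus each of the functions $\lambda\mapsto f_s(x_\lambda)$, $|s|=m$, differs from $\varepsilon_k\theta(\lambda/\varepsilon_k)$ by a constant. Commutation with constants gives

$$f(x_\lambda)=\text{const}+\varepsilon_k\theta(\lambda/\varepsilon_k).$$

The derivative of this function drops from $2/3$ to $1/3$ on $[-\varepsilon_k/3,\varepsilon_k/3]$, and the corresponding segment lies in $B(x,5M\rho)$. Since $\rho$ is arbitrary and $\|v\|\le M$, inequality (2) shows that $f$ is not approximately convex at $x$. $\square$

Ghoussoub & Saab [6] proved that if $X$ does not contain $\ell^1$ and $X^*$ is complemented in a Banach lattice, then $X^*$ has the Radon–Nikodým property, that is, $X$ is Asplund. Together with Theorem 12 and [2, Proposition 5], this gives the following.

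**Corollary 13** *Let $X$ be a Banach lattice or, more generally, a Banach space whose dual is complemented in a Banach lattice. Then $X$ has (G) if, and only if, it is Asplund.*

**Examples**

1. On $\ell^\infty$, no function as in Theorem 12 is everywhere Gâteaux differentiable. Indeed, the derivative of a regular Gâteaux differentiable function is norm-to-weak\* continuous. Weak\* convergent sequences in $(\ell^\infty)^*$ converge weakly, by Grothendieck's theorem, so the derivative would be norm-to-weak continuous. By Namioka's theorem [9], a weakly continuous map from a complete metric space into a Banach space is norm continuous at a dense set of points. At these points the function would be approximately convex.

2. Let $f$ be the function constructed in the proof of Theorem 9. By [2, Theorems 2 and 13], $\nabla f$ is a bounded, single-valued, maximal cyclically submonotone operator which is submonotone at no point. Such an operator exists on a closed separable subspace of every non-Asplund space.

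## References

[1] CLARKE, F.H., Optimization and Nonsmooth Analysis (Wiley Interscience, New York 1983).

[2] DANIILIDIS, A. & GEORGIEV, P., Approximate convexity and submonotonicity, *J. Math. Anal. Appl.* **291** (2004), 292-301.

[3] DEVILLE, R., GODEFROY, G., HARE, D.E.G. & ZIZLER, V., Differentiability of convex functions and the convex point of continuity property in Banach spaces, *Israel J. Math.* **59** (1987), 245-255.

[4] FITZPATRICK, S., Differentiation of real-valued functions and continuity of metric projections, *Proc. Amer. Math. Soc.* **91** (1984), 544-548.

[5] GHOUSSOUB, N., MAUREY, B. & SCHACHERMAYER, W., A counterexample to a problem on points of continuity in Banach spaces, *Proc. Amer. Math. Soc.* **99** (1987), 278-282.

[6] GHOUSSOUB, N. & SAAB, E., On the weak Radon-Nikodym property, *Proc. Amer. Math. Soc.* **81** (1981), 81-84.

[7] JAMES, R.C., A separable somewhat reflexive Banach space with nonseparable dual, *Bull. Amer. Math. Soc.* **80** (1974), 738-743.

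[8] LINDENSTRAUSS, J. & STEGALL, C., Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable, *Studia Math.* **54** (1975), 81-105.

[9] NAMIOKA, I., Separate continuity and joint continuity, *Pacific J. Math.* **51** (1974), 515-531.

[10] NGAI, H.V., LUC, D.T. & THÉRA, M., Approximate convex functions, *J. Nonlinear Convex Anal.* **1** (2000), 155-176.

[11] PHELPS, R.R., Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364 (Springer, Berlin 1993).

[12] STEGALL, C., The Radon-Nikodym property in conjugate Banach spaces, *Trans. Amer. Math. Soc.* **206** (1975), 213-223.
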